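# The Cost of Causal Weights: Tight Bounds for the Dual Control Problem of a Hidden Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang and Mehta (2025) write the filter of a hidden Markov model (HMM) as a weighted sum of tokens in which each weight depends only on earlier tokens. They identify the weights as an optimal control. The filter itself is cheap to compute, and this paper determines the cost of the weights. For an exponentially forgetting HMM with $d$ states and $q$ tokens, we compute them to accuracy $2^{-b}$, $b\le d$, in time $2^{O(\Lambda)}$ up to polynomial factors, where $\Lambda=\min\{b,\sqrt{b\log d\log q}\}$. The problem is #P-hard, and under the randomized exponential time hypothesis this exponent is optimal up to a constant factor. The #P-hardness persists for randomly sampled HMMs. For controls generated by a linear recursion, we prove unconditional matching bounds on the dimension, including the constant in the exponent.

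**Keywords:** Nonlinear predictor, dual filter, optimal control, hidden Markov model, computational complexity.

## 1. Introduction

Consider tokens $Z_1,\dots,Z_T$ from a vocabulary $\mathbb O=\{0,1,\dots,m\}$ of size $q=m+1$. Let $e(1),\dots,e(m)$ be the standard basis of $\mathbb R^m$ and let $e(0)=-\sum_{i\ge1}e(i)$. Chang and Mehta (2025) show that the filter of an HMM has the representation

$$\pi_T(f)=S_0-\sum_{t=1}^T U_{t-1}^\top e(Z_t),\tag{1}$$

where $S_0$ is a constant and $U_t\in\mathbb R^m$ is a function of $Z_1,\dots,Z_t$. We call such weights *causal*.

Their work has two parts:

1. The theory expresses $U$ through the solution of a backward stochastic difference equation (BSΔE), which the authors note is difficult to solve numerically.
2. The algorithm, called the dual filter, solves a deterministic backward equation along the observed path. It recovers $\pi_T$ in polynomial time. However, its weight at time $t$ depends on the later tokens $Z_{t+1},\dots,Z_T$.

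It is natural to ask whether the algorithm can be improved so that it delivers the causal weights of the theory. We determine how far such an improvement can go.

### 1.1 Math preliminaries: The filter and its dual control problem

The state $X_t$ takes values in $\mathbb S=\{1,\dots,d\}$, $d\ge2$, with prior $\mu$ and transition matrix $A$. Given the past and $X_t=x$, the token $Z_{t+1}$ has law $C(x,\cdot)$ and is independent of $X_{t+1}$. Throughout, $C$ has positive entries and $f:\mathbb S\to[-1,1]$.

**Notation:** We write $\log$ for the base-2 logarithm and $\|\cdot\|_{\rm TV}$ for half the $\ell^1$ norm. The law of the HMM is $\mathsf P$, with expectation $\mathsf E$. The uniform law on $\mathbb O^T$ is $\mathsf Q$.

**Nonlinear filter:** Let $M(z)=\operatorname{diag}(C(\cdot,z))A$, and let $M(w)$ be the product of these matrices along a word $w$. The filter and the prediction from a prior $\rho$ are

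$$\pi^{\rho,w}(f)=\frac{\rho^\top M(w)f}{\rho^\top M(w)\mathbf 1},\qquad p^{\rho,w}(z)=\pi^{\rho,w}(C(\cdot,z)).$$

Thus $\pi_T=\pi^{\mu,Z_{1:T}}$.

**Dual control problem:** Chang and Mehta define a cost $\mathsf J_T(U;f)$ on causal controls by means of the BSΔE. We use only their duality principle, in the form given by their Appendix C:

$$\mathsf J_T(U;f)=\min_{S_0\in\mathbb R}\mathsf E\Big|f(X_T)-S_0+\sum_{t=1}^TU_{t-1}^\top e(Z_t)\Big|^2 .$$

The reader may take this as the definition. With $\mathrm{MMSE}=\mathsf E|f(X_T)-\pi_T(f)|^2$, orthogonality gives

$$\mathsf J_T(U;f)-\mathrm{MMSE}=\min_{S_0}\mathsf E\Big|\pi_T(f)-S_0+\sum_{t=1}^TU_{t-1}^\top e(Z_t)\Big|^2.\tag{2}$$

The optimal control $U^{\rm opt}$ is therefore the one in (1).

**Forgetting:** Fix $K>1$ and $\lambda\in(0,1)$, and put $\gamma=\log(1/\lambda)$. An HMM is *$(K,\lambda)$-forgetting* if, for all states, tokens, priors and words,

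$$C(x,z)\le K\,C(x',z),\qquad \|\pi^{\rho,w}-\pi^{\rho',w}\|_{\rm TV}\le K\lambda^{|w|}.\tag{3}$$

Every HMM with primitive $A$ and positive $C$ satisfies (3) for some $K$ and $\lambda$ (Le Gland and Mevel, 2000). Implied constants may depend on $K$ and $\lambda$.

### 1.2 Problem statement

**Weight problem:** The input consists of rational $(\mu,A,C,f)$, integers $T$ and $b$ in unary, and a prefix $z_{1:t}$ with $t<T$. The output must be within $2^{-b}$ of $U_t^{\rm opt}(z_{1:t})$ in each coordinate.

A randomized algorithm must succeed with probability $2/3$, and "poly" denotes a polynomial in the input length. The governing quantity is

$$\Lambda=\Lambda(d,q,b)=\min\big\{b,\ \sqrt{b\,\log d\,\log q}\big\}.$$

### 1.3 Contributions of this paper

1. For forgetting models and $b\le d$, the weight problem is solved in time $\mathrm{poly}\cdot2^{O(\Lambda)}$ (Thm. 1). Sampling and truncation of the context both have exponents linear in $b$.
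2. The problem is #P-hard, and the order of the exponent is optimal under the exponential time hypothesis (Thm. 2). This holds for next-token prediction in stationary models with any fixed forgetting rate. It also holds if any near-optimal control is accepted.
3. The problem is #P-hard on average for the random stochastic matrices that Chang and Mehta use to build their test models (Thm. 3).
4. The least dimension of a near-optimal linear controller is $2^{(1+o(1))\sqrt{b\log d\log q/\gamma}}$ (Thm. 4). This needs no complexity assumption.

### 1.4 Relevant literature

The dual control problem adapts the continuous-time theory of Kim and Mehta (2022), using the lattice BSΔE of Fukasawa et al. (2025). Mehta (2026) treats the use of duality for filter stability. We know of no earlier complexity bounds for this control problem.

Representation (1) has the form of a replicating portfolio in a complete market (Cox et al., 1979). The closest hardness result is that of Chalasani et al. (1999), who show that pricing a general path-dependent option is #P-hard. Here the payoff must be the output of a stable filter, and that restriction produces the square root in $\Lambda$. Other hard problems for HMMs include total variation distance (Kiefer, 2018) and identification (Zubia and Jansen, 2026).

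Finite-window approximation of an HMM goes back to Birch (1962). Transfer-operator methods compute related averages with superexponential convergence (Pollicott, 2010), but their gain fades as $d$ grows. Exponents of order $\sqrt b$, up to logarithms, also occur in matrix product approximations of one-dimensional thermal states (Kuwahara et al., 2021).

Our hard models build on the noisy parity constructions of Kearns et al. (1994) and Mossel and Roch (2006). The average-case proof follows the interpolation method of Lipton (1991) and Gemmell and Sudan (1992), which Bouland et al. (2021) use with real-valued noise. Analyticity of the filter in the model parameters is the idea behind Han and Marcus (2006).

### 1.5 Outline of the remainder of this paper

Sec. 2 gives the algorithm and Sec. 3 the hardness results. Sec. 4 treats linear controllers, and Sec. 5 lists open questions. The proofs are in the appendices.

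## 2. Upper bound: Algorithm for $U$

For $g:\mathbb O^T\to\mathbb R$, define

$$g_t(z_{1:t})=\mathsf E_{\mathsf Q}(g\mid z_{1:t}),\qquad U^g_t(i)=g_t(z_{1:t})-g_{t+1}(z_{1:t},i),\quad 1\le i\le m.\tag{4}$$

The first assertion below is implicit in the existence proof of Chang and Mehta.

**Proposition 1.** *The optimal control is $U^{\pi_T(f)}$. If $\|g-\pi_T(f)\|_\infty\le\epsilon$, then $U^g$ is within $2\epsilon$ of $U^{\rm opt}$ in each coordinate, and $\mathsf J_T(U^g;f)\le\mathrm{MMSE}+\epsilon^2$.*

*Proof.* See Appendix A.1. ∎

The averages in (4) are easy when $g$ is a matrix product *of order $N$*, that is,

$$g(z_{1:T})=\xi_0^\top G_0(z_1)\cdots G_{T-1}(z_T)\,y_T\tag{5}$$

with $N\times N$ matrices. One backward pass and one forward pass then give

$$y_t=\frac1q\sum_zG_t(z)\,y_{t+1},\qquad \xi_{t+1}^\top=\xi_t^\top G_t(z_{t+1}),\qquad U^g_t(i)=\xi_t^\top\big(y_t-G_t(i)y_{t+1}\big).\tag{6}$$

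The filter is a ratio $P_f/P$ of two such products, where $P_f=\mu^\top M(z_{1:T})f$ and $P=P_{\mathbf 1}$. To remove the division by $P$, let $\hat P$ be the likelihood computed with a window of $\ell$ tokens, and set

$$g=\frac{P_f}{P}\Big[1-\Big(1-\frac P{\hat P}\Big)^k\Big]=\sum_{j=1}^k(-1)^{j-1}\binom kj\frac{P_fP^{j-1}}{\hat P^{\,j}}.\tag{7}$$

The error is exponentially small in the product $k\ell$, while the order is about $q^\ell d^k$. Balancing $k$ and $\ell$ gives the following result.

**Theorem 1.** *For $(K,\lambda)$-forgetting models and $b\le d$, the weight problem can be solved in time $\mathrm{poly}\cdot2^{O(\Lambda)}$. The algorithm is deterministic if $b\ge\log d\log q$ or if $q$ is fixed, and is randomized otherwise.*

*Proof.* See Appendix A.3. ∎

## 3. Lower bounds: Hardness of $U$

### 3.1 Preliminaries: Models with a prescribed likelihood

Let $q=2^s$ and identify $\mathbb O$ with $\{\pm1\}^s$. A *character* is a product of coordinates, and the empty product $1$ is called trivial. Let $\chi$ be the first coordinate. For $m=1$ we take $\chi=e$.

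A *pattern* is a string $\psi=(\psi_1,\dots,\psi_{|\psi|})$ of at least two characters that begins and ends with $\chi$. It acts on words by $\psi(z_{1:|\psi|})=\prod_t\psi_t(z_t)$. Let $w(\psi)$ be its number of nontrivial entries. Let $\Pi$ be the $d\times d$ matrix with all entries $1/d$.

**Proposition 2.** *Let $\Psi$ be a finite set of patterns, let $d\ge4\sum_{\psi}|\psi|$, and let $\lambda_0,\kappa\in(0,1)$. Suppose $|a_\psi|\le d^{-1}\lambda_0^{|\psi|}\kappa^{w(\psi)}$. There is an explicit HMM with uniform prior and $A=(1-\lambda_0)\Pi+\lambda_0B$, with $B$ doubly stochastic, such that for $n<2\min_\psi|\psi|$,*

$$L_n:=q^n\,\mathsf P(Z_{1:n}=z_{1:n})=1+\sum_{\psi\in\Psi}a_\psi\sum_{i=0}^{n-|\psi|}\psi(z_{i+1:i+|\psi|}).\tag{8}$$

*The model is $(K,\lambda)$-forgetting whenever $\frac{1+\kappa}{1-\kappa}\le\min\{K,\lambda/\lambda_0\}$.*

*Proof.* See Appendix B. ∎

With these models we always use $f=\sum_zC(\cdot,z)\chi(z)$. Then $\pi_T(f)$ is the conditional mean of the first bit of the next token:

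$$\pi_T(f)=\frac{q^{-1}\sum_z\chi(z)\,L_{T+1}(z_{1:T},z)}{L_T(z_{1:T})}.\tag{9}$$

### 3.2 Worst-case models

A *formula of size $n$* is a 3-CNF formula with $n$ variables and at most $n$ clauses. Counting its satisfying assignments is #P-hard (Valiant, 1979). The randomized exponential time hypothesis (ETH) says that, for some $c_0>0$, no randomized algorithm decides satisfiability of such formulas in time $O(2^{c_0n})$. This is equivalent to the usual statement by the sparsification lemma (Impagliazzo et al., 2001).

A *scale* is a sequence $(d_j,q_j,b_j)$, computable in time polynomial in $j$, such that $q_j$ is a power of two and, for large $j$,

$$j\le\Lambda(d_j,q_j,b_j)\le2j,\qquad d_j\ge j^4,\qquad \log(d_jq_j)=o(j).$$

The first condition fixes the indexing. The last excludes the range in which Thm. 1 already gives polynomial time.

**Theorem 2.** *Fix any $K>1$ and $\lambda\in(0,1)$. Consider the weight problem at $t=0$ for stationary $(K,\lambda)$-forgetting models with positive $A$.*

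*(a) The problem is #P-hard under Turing reductions, already for $m=1$.*

*(b) Under ETH, there is $c_*>0$ such that on no scale can a randomized algorithm solve it in time $\mathrm{poly}\cdot2^{c_*\Lambda}$.*

*(c) Both statements remain true if the algorithm may output $U_0$ for any causal control $U$ with $\mathsf J_T(U;f)\le\mathrm{MMSE}+4^{-b}$.*

*Proof.* See Appendix C.1. ∎

**Example ($m=1$).** For binary tokens, accuracy $d^{-\omega}$ with $1\le\omega\le d^{1/3}$ costs time $d^{O(\sqrt\omega)}$, up to polynomial factors. Under ETH, the order $\sqrt\omega$ is optimal as $\omega\to\infty$. Thus every inverse polynomial accuracy is attainable in deterministic polynomial time, and on no scale with $\omega\to\infty$ does polynomial time suffice.

Without forgetting, the square root disappears.

**Proposition 3.** *For arbitrary HMMs with positive $C$, the weight problem can be solved in randomized time $\mathrm{poly}\cdot4^b$. Under ETH, there is $c_*>0$ such that time $\mathrm{poly}\cdot2^{c_*b}$ is impossible, even for $m=1$ and $d=O(b^2)$.*

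*Proof.* See Appendix C.2. ∎

### 3.3 Random models

Let $m=1$ and let $\mu$ be uniform. Draw every row of $A$ and of $C$ independently as the softmax of a standard Gaussian vector. This is the sampler in the numerical section of Chang and Mehta, with binary tokens and no cyclic component in $A$. Take $f=c:=C(\cdot,1)-C(\cdot,0)$. An algorithm accesses the model by reading binary digits of its entries.

**Theorem 3.** *Fix $\beta\in(0,1)$. Suppose that, for all large $d$ and every $T\le d^\beta$, a randomized algorithm running in time $d^{O(1)}$ finds $U_0^{\rm opt}$ to within $2^{-d^\beta}$ with probability at least $9/10$ over the model and its own coins. Then every function in #P can be computed in randomized polynomial time.*

*Proof.* See Appendix D. ∎

## 4. Linear controllers: The exact exponent

A *linear controller of order $N$* has a state $\xi_t\in\mathbb R^N$ and the form

$$\xi_{t+1}^\top=\xi_t^\top G_t(Z_{t+1}),\qquad U_t=H_t\,\xi_t .$$

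The vector $\xi_0$ and the matrices $G_t(z)$ and $H_t$ are arbitrary, and may depend on the model, on $f$ and on $T$. Deterministic weights, as in a Wiener filter, have order one. The algorithm (6) is also of this form.

Let $N^*(d,b)$ be the least $N$ with the following property. For every $(K,\lambda)$-forgetting HMM with $d$ states and $q$ tokens, every $f$ and every $T$, some linear controller of order $N$ achieves $\mathsf J_T(U;f)\le\mathrm{MMSE}+4^{-b}$.

**Theorem 4.** *Fix $K$, $\lambda$ and $q=2^s$. Let $d\to\infty$ with $b/\log d\to\infty$ and $\log b/\log d\to0$. Then*

$$\log N^*(d,b)=(1+o(1))\sqrt{\frac{b\,\log d\,\log q}{\log(1/\lambda)}}.$$

*Proof.* See Appendix E. ∎

**Remark (Origin of the formula).** In the extremal model, a block of about $\log d$ bits is weakly correlated with the block $\ell$ tokens later, with strength about $\lambda^\ell$. The division in Bayes' rule multiplies $k$ of these correlations together. The product is still visible if $k\ell\gamma<b$, and it forces the controller to retain $\min\{k\log d,\ \ell\log q\}$ bits. Optimizing over $k$ and $\ell$ gives the exponent.

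## 5. Discussion and directions for future work

By Thm. 2, the dual filter cannot be modified to return the causal weights to arbitrary precision in polynomial time, unless #P is tractable. Letting the weights depend on the whole prompt avoids this obstruction. Attention has the same freedom, because the weight on an early token depends on the current query. Two questions remain.

**1. Constants:** Thm. 4 identifies the constant in the exponent for dimension. Thms. 1 and 2 determine the exponent for running time only up to a constant factor.

**2. Random models at moderate accuracy:** Thm. 3 requires very high absolute accuracy. We do not know whether the weights of a random model are hard to compute with constant relative error.

## Appendix A. Proofs for Sec. 2

### A.1 Proof of Prop. 1

By (4), $g_t-g_{t-1}=-(U^g_{t-1})^\top e(z_t)$ when $z_t\ne0$. Both sides sum to zero over $z_t\in\mathbb O$, so the identity also holds for $z_t=0$. Summing over $t$ represents $g$ in the form (1).

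Conversely, $\mathsf E_{\mathsf Q}e(Z_t)=0$, so the partial sums of any such representation equal $g_t$. Hence the representation is unique. Since every word has positive probability, (2) shows that $U^{\rm opt}=U^{\pi_T(f)}$. The two error bounds follow from (4) and (2). ∎

### A.2 Two consequences of forgetting

First, (3) gives $|p^{\rho,w}(z)-p^{\rho',w}(z)|\le K\lambda^{|w|}\max_xC(x,z)$, and therefore

$$p^{\rho,w}(z)\le(1+K^2\lambda^{|w|})\,p^{\rho',w}(z).\tag{10}$$

Second, let $T_0=\lceil(b+3+\log K)/\gamma\rceil=O(b)$. Restarting the filter from $\mu$ for the last $T_0$ tokens changes $\pi_T(f)$ by at most $2K\lambda^{T_0}\le2^{-b-2}$. By Prop. 1, for the upper bounds in Thms. 1 and 4 it suffices to assume $T\le T_0$ and to approximate $\pi_T(f)$ uniformly within $2^{-b-2}$.

### A.3 Proof of Thm. 1

Let $\ell=\lceil c_1(\sqrt{b\log d/\log q}+\log d)\rceil$. Since $T_0=O(d)$, we can choose $c_1=c_1(K,\lambda)$ so that $2T_0K^2\lambda^\ell\le\lambda^{\ell/2}$. Define

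$$\hat P=\prod_{t=1}^Tp^{\mu,w_t}(z_t),$$

where $w_t$ consists of the $\min\{\ell,t-1\}$ tokens preceding $z_t$. The likelihood $P$ is the same product with other priors in place of $\mu$. By (10), $|\ln(P/\hat P)|\le TK^2\lambda^\ell\le1/2$, so $|1-P/\hat P|\le\lambda^{\ell/2}$. With $k=\lceil2(b+2)/(\gamma\ell)\rceil$, the function (7) is within $2^{-b-2}$ of $\pi_T(f)$.

Each term $P_fP^{j-1}/\hat P^j$ has the form (5). Its coordinates are indexed by a window $w$ of length at most $\ell$ and an element of $\mathbb S^j$:

- The initial vector is $\mu^{\otimes j}$, at the empty window.
- A token $z$ multiplies by $M(z)^{\otimes j}/p^{\mu,w}(z)^j$ and updates the window.
- The final vector is $f\otimes\mathbf 1^{\otimes(j-1)}$, at every window.

A direct sum over $j$ gives $g$ the order $N\le2kq^\ell d^k$. Thus

$$\log N=O\big(\sqrt{b\log d\log q}+\log d\log q\big).$$

The matrix entries are rationals of polynomial length, so (6) can be evaluated exactly in time $\mathrm{poly}\cdot N^{O(1)}$. This proves the theorem when $b\ge\log d\log q$ or $q$ is fixed.

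Otherwise $\Lambda=b$. Estimate each of the $q+1$ averages in (4), for $g=\pi_T(f)$, by running the filter on $O(4^b\log q)$ uniformly random continuations of the prefix. By Hoeffding's inequality, all estimates are within $2^{-b-1}$ with probability at least $2/3$. This step does not use forgetting. ∎

## Appendix B. Proof of Prop. 2

**The model:** For each $\psi\in\Psi$ and $1\le t\le|\psi|$, create a *cell* $(\psi,t)$ of four states, labeled by signs $(\sigma,\tau)\in\{\pm1\}^2$. Any remaining states emit uniformly and are fixed by $B$. Put

$$a'_\psi=\frac{d\,a_\psi}{4\lambda_0^{|\psi|-1}\kappa^{w(\psi)}}\in[-1,1].$$

The kernel $B$ moves from $(\psi,t)$ to $(\psi,t+1)$, cyclically in $t$, and draws a fresh uniform $\tau$. The emission and the new $\sigma$ are as follows.

| Cell | $q\,C(x,z)$ | New $\sigma$ |
|---|---|---|
| first cell | $1+\kappa\tau\chi(z)$ | $\tau$ |
| interior, $\psi_t\ne1$ | $1+\kappa\tau\psi_t(z)$ | $\sigma\tau$ |
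| interior, $\psi_t=1$ | $1$ | $\sigma$ |
| last cell | $1+\kappa a'_\psi\sigma\chi(z)$ | fresh uniform |

The uniform law on each cell is mapped to the uniform law on the next, so $B$ is doubly stochastic. We view a step of $A$ as a step of $B$ with probability $\lambda_0$, and as a reset to a uniform state otherwise.

**The likelihood:** We have $L_n=\mathsf E\prod_{i=1}^nqC(X_{i-1},z_i)$. Condition on the sequence of cells and on the reset times. Cut the path at each reset and at each visit to a first cell. The resulting *passages* use independent signs, so the conditional expectation factors over them. There are three cases.

- A passage that misses the last cell involves only independent signs $\tau$, and contributes $1$.
- A passage that contains the last cell but misses the first starts with a uniform $\sigma$. Its final $\sigma$ is then uniform and independent of its signs $\tau$, so it also contributes $1$.
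- In a complete passage, the final $\sigma$ is the product of the signs $\tau$ at the earlier nontrivial positions. It contributes $1+a'_\psi\kappa^{w(\psi)}\psi$, evaluated on its tokens.

Since $n<2\min|\psi|$, at most one passage is complete. A complete passage through $\psi$ starts at a given admissible time with probability $(4/d)\lambda_0^{|\psi|-1}$. This proves (8).

**Forgetting:** Let $K_0=\frac{1+\kappa}{1-\kappa}$ and $h=C(\cdot,z)$, so that $\max h\le K_0\min h$. If $\rho(h)\ge\rho'(h)$, then pointwise

$$\Big(\frac{\rho h}{\rho(h)}-\frac{\rho'h}{\rho'(h)}\Big)_+\le\frac{h\,(\rho-\rho')_+}{\rho(h)}\le K_0(\rho-\rho')_+ .$$

So the Bayes step expands total variation by at most $K_0$. The matrix $A$ contracts it by $\lambda_0$, and (3) follows. ∎

## Appendix C. Proofs for Sec. 3.2

### C.1 Proof of Thm. 2

Fix rational $\lambda_0$ and $\kappa$ satisfying the last condition of Prop. 2.

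**Encoding a formula:** Take a formula of size $n$ and an integer $r\ge1$. Divide the clauses into $k=\lceil n/r\rceil$ groups of at most $r$ clauses. Let $h\in\{0,\dots,k\}$ count the groups that contain a violated clause. Each group involves at most $3r$ variables. As a multilinear polynomial in $\pm1$ variables, $h$ therefore has at most $k8^r$ monomials, with coefficients bounded by $k$.

Let $T=3+\lceil n/s\rceil$ and regard $h$ as a function of $T-3$ tokens. Suppose

$$d\ge4(T+1)(k8^r+1),\tag{11}$$

and set

$$\delta_0=\frac{(\lambda_0\kappa)^{T+1}}{d\,k(k+1)},\qquad \delta\in\{\delta_0,2\delta_0,\dots,(k+1)\delta_0\}.$$

For each monomial $\omega$ of $h$, with coefficient $\hat h(\omega)$, take the pattern $(\chi,1,\omega,\chi)$ of length $T$ with coefficient $\delta\hat h(\omega)$. Add the pattern $(\chi,1,\dots,1,\chi)$ of length $T+1$ with coefficient $\delta$. Prop. 2 applies, and (8) and (9) give

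$$\pi_T(f)=\delta\,\frac{\chi(z_1)+\chi(z_2)\,h(z_{4:T})}{1+\delta\,\chi(z_1)\chi(z_T)\,h(z_{3:T-1})}.$$

The denominator is $L_T$. It is at least $1/2$ because $\delta k\le1/2$.

Averaging over $z_2$ removes the second term of the numerator. Now average over $z_T$ and then over $z_{3:T-1}$. By Prop. 1,

$$(U_0^{\rm opt})^\top e(z)=-\chi(z)\,\delta F(\delta^2),\qquad F(x)=\sum_{v=0}^k\frac{\nu_v}{1-v^2x},\tag{12}$$

where $\nu_v$ is the fraction of assignments with $h=v$. The number of satisfying assignments is $2^n\nu_0$.

**Recovering the count:** The polynomial $F(x)\prod_{v=1}^k(1-v^2x)$ has degree at most $k$, and its coefficient of $x^k$ is $(-1)^k(k!)^2\nu_0$. The $k+1$ nodes $x=\delta^2$ are at least $\delta_0^2$ apart, and the product lies in $(0,1]$ at each of them.

Suppose every $\delta F(\delta^2)$ is known to within $2^{1-b}$. Lagrange's formula then gives $\nu_0$ to within $(k+1)2^{1-b}\delta_0^{-2k-1}$. Rounding recovers $2^n\nu_0$ provided that

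$$b>n+2+\log(k+1)+(2k+1)\log(1/\delta_0).\tag{13}$$

**Part (a):** Take $s=r=1$ and equality in (11). Then (13) holds with $b=O(n^2)$, and the reduction runs in polynomial time.

**Part (b):** Suppose $d\ge n^4$ and $\log(dq)\le n$, and take $r=\lfloor\frac19\log d\rfloor$. For large $n$, (11) holds, $k=O(n/\log d)$, and $\log(1/\delta_0)=O(n/s+\log d)$. So there is an integer $c_2=c_2(K,\lambda)\ge1$ such that (13) follows from

$$b\ge c_2\Big(n+\frac{n^2}{s\log d}\Big).\tag{14}$$

Given a scale, use its member $j=2c_2n$. For large $n$ it meets the two suppositions above. Since $\Lambda\ge j$, we have $b\ge j$ and $b\ge j^2/(s\log d)$, which imply (14).

Also $b\le\Lambda^2\le4j^2$ and $dq=2^{o(n)}$, so the $k+1$ instances can be written down in time $2^{o(n)}$. Solve each one $O(n)$ times and take the median. This counts satisfying assignments in time $2^{4c_2c_*n+o(n)}$, which contradicts ETH if $c_*<c_0/(4c_2)$.

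**Part (c):** The variables $D_t=(U_{t-1}-U_{t-1}^{\rm opt})^\top e(Z_t)$ are martingale differences under $\mathsf Q$. Since $L_T\ge1/2$, (2) gives

$$4^{-b}\ge\tfrac12\min_{S_0}\mathsf E_{\mathsf Q}\Big(S_0+\sum_tD_t\Big)^2\ge\tfrac12\,\mathsf E_{\mathsf Q}D_1^2 .$$

By (12) and Cauchy–Schwarz, $-q^{-1}\sum_z\chi(z)U_0^\top e(z)$ is within $2^{1-b}$ of $\delta F(\delta^2)$. This is the accuracy used above. ∎

### C.2 Proof of Prop. 3

The upper bound is the sampling algorithm of Appendix A.3.

For the lower bound, take a formula of size $n$ whose clauses have distinct variables. Let $T=n+1$ and $\eta=4^{-n}$, and read $z_{2:T}$ as an assignment. The state consists of a clock and a label that never changes. The labels are $+$, $-$ and the clauses, with prior weights proportional to $\eta/2$, $\eta/2$ and $1$ each.

Under the label $\pm$, the variable $e(Z_1)$ has mean $\pm1/2$. Under a clause label, each literal of that clause is true with probability $\eta^2$. All other tokens are fair. Let $f=\pm1$ on the labels $\pm$ and $f=0$ elsewhere. Then

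$$\pi_T(f)=\frac{e(z_1)}2\cdot\frac{\eta}{\eta+\sum_jL^{(j)}},$$

where the likelihood ratio $L^{(j)}$ of clause $j$ is at most $8\eta^2$ if the clause is satisfied and at least $1$ otherwise. By (4), $-2U_0^{\rm opt}$ is within $8n\eta$ of the fraction of satisfying assignments. For large $n$, accuracy $b=n+3$ determines their number. ∎

## Appendix D. Proof of Thm. 3

Take a formula of size $n$, and let $d=n^{\lceil3/\beta\rceil}$. Use the construction of Appendix C.1 with $s=r=1$, $\kappa=1/3$ and $\lambda_0=1/d$. For large $n$, (11) holds, $T\le d^\beta$, and (13) holds with $b=O(n^2\log d)$.

It suffices to find $U_0^{\rm opt}$ to within $2^{-b}$ for each resulting model $(A^*,c^*)$. These models satisfy $\|A^*-\Pi\|\le1/d$ in spectral norm, and $\mu(c^*)=0$.

Draw $(A,c)$ from the random ensemble and put

$$A_\theta=(1-\theta)A+\theta A^*,\qquad c_\theta=(1-\theta)c+\theta c^*.$$

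Let $u(\theta)$ be the weight $U_0^{\rm opt}$ of this model, with $f=c_\theta$. It is a rational function of $\theta$, and we want $u(1)$. Sampling the Gaussians to polynomially many bits supplies all the digits that are read, with negligible statistical error.

**Step 1. A random model is close to $\Pi$.** Let $r_x$ be row $x$ of $A-\Pi$, generated by Gaussians $\zeta_1,\dots,\zeta_d$. By Jensen's inequality,

$$\|r_x\|_2^2\le\frac{\sum_ie^{2\zeta_i}}{(\sum_ie^{\zeta_i})^2}\le\frac1d\Big(\frac1d\sum_ie^{2\zeta_i}\Big)\Big(\frac1d\sum_ie^{-2\zeta_i}\Big).$$

Hence $\mathsf E\|r_x\|_2^4=O(d^{-2})$, where expectations in this step are over the model. By exchangeability, $\mathsf E\,r_xr_x^\top$ is a multiple of $I-\Pi$ with trace $O(1/d)$. Therefore $\mathsf E(r_x^\top r_y)^2=O(d^{-3})$ for $x\ne y$, and

$$\mathsf E\|A-\Pi\|^4\le\sum_{x,y}\mathsf E(r_x^\top r_y)^2=O(1/d).$$

The values $c(x)$ are independent, symmetric and bounded. So with probability $1-o(1)$, both $\|A-\Pi\|$ and $|\mu(c)|$ are at most $d^{-1/5}$.

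**Step 2. Analyticity.** Work on the event of Step 1. Let $R=500$ and $W=2R+1$. Uniformly over complex $|\theta|\le R$,

$$\|c_\theta\|_\infty\le W,\qquad \mu(c_\theta)=o(1),\qquad \|A_\theta-\Pi\|=o(1).$$

Suppose a complex vector $\rho$ has sum one and $\sqrt d\,\|\rho-\mu\|_2\le1/(4W)$. Then $|\rho(c_\theta)|\le1/2$. Its Bayes update $\rho'=\rho(1\pm c_\theta)/(1\pm\rho(c_\theta))$ has sum one and $\sqrt d\,\|\rho'\|_2\le4(1+W)$. The next filter is $\mu+(A_\theta-\Pi)^\top\rho'$, which for large $d$ satisfies the same hypothesis as $\rho$.

By induction, $\pi_T(c_\theta)$ is analytic and bounded by $1/2$ on the disc, for every word. By (4), $u$ is analytic there and $|u|\le1$. Its Taylor polynomial $\tilde u$ of degree $D=b+3$ thus satisfies

$$|u(\theta)-\tilde u(\theta)|\le2(\theta/R)^{D+1},\qquad0\le\theta\le1.\tag{15}$$

**Step 3. Small perturbations look random.** Let $0<\theta\le\Delta:=d^{-5}$. A softmax Gaussian row $p$ of length $j$ has density on the simplex proportional to

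$$\prod_ip_i^{-1}\,\exp\Big(-\frac12\sum_i\Big(\ln p_i-\frac1j\sum_{i'}\ln p_{i'}\Big)^2\Big).$$

With probability $1-o(1)$, all entries of $A$ and $C$ are at least $d^{-2}$. The perturbation then changes the logarithm of each of the $O(d^2)$ entries by $O(d^{-3})$. It therefore changes the logarithm of the joint density by $O(d^{-1}\log d)$. Its Jacobian is $(1-\theta)^{O(d^2)}=1-o(1)$. Hence the assumed algorithm fails on $(A_\theta,c_\theta)$ with probability at most $0.1+o(1)$.

**Step 4. Decoding.** Run the algorithm at $\theta_i=i\Delta/(3D+1)$, $1\le i\le3D+1$, and call its answers $y_i$. For large $n$, $2^{-d^\beta}\le(\Delta/R)^D$. By (15) and Markov's inequality, with probability at least $0.7-o(1)$ the event of Step 1 holds and all but at most $D$ indices satisfy

$$|y_i-\tilde u(\theta_i)|\le\epsilon:=3(\Delta/R)^D.\tag{16}$$

Assume this is the case. By linear programming, find real polynomials $E$ and $V$, of degrees at most $D$ and $2D$, such that for every $i$,

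$$E(1)=1,\qquad|E(\theta_i)|\le(2\Delta)^D,\qquad|V(\theta_i)-y_iE(\theta_i)|\le\epsilon(2\Delta)^D.$$

A solution exists. Take a set $I$ of $D$ indices containing all violations of (16), and let $E(\theta)=\prod_{i\in I}(\theta-\theta_i)/(1-\theta_i)$ and $V=\tilde uE$.

For any solution, $V-\tilde uE$ has degree at most $2D$ and is bounded by $2\epsilon(2\Delta)^D$ at $2D+1$ of the nodes. The absolute values at $\theta=1$ of the Lagrange polynomials for those nodes sum to at most

$$\Big(\frac{3D+1}\Delta\Big)^{2D}\sum_{i=0}^{2D}\frac1{i!\,(2D-i)!}\le\Big(\frac{11}\Delta\Big)^{2D}.$$

It follows that $|V(1)-\tilde u(1)|\le6(242/R)^D\le6\cdot2^{-D}$. Together with (15), this gives $|V(1)-u(1)|\le2^{-b}$.

The median of $O(n)$ independent repetitions has this accuracy except with exponentially small probability. Applying this to all $k+1$ models counts the satisfying assignments in randomized polynomial time. ∎

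## Appendix E. Proof of Thm. 4

The *unfolding* of $g:\mathbb O^T\to\mathbb R$ at time $t$ is the matrix of its values with rows $z_{1:t}$ and columns $z_{t+1:T}$. If all unfoldings have rank at most $N$, then $g$ has the form (5) with order $N$ (Oseledets, 2011, Thm. 2.1). Fix a small $\varepsilon>0$.

### E.1 Upper bound

By (6) and Appendix A.2, we may assume $T\le T_0$ and need only approximate $\pi_T(f)$ within $2^{-b-2}$ by a function whose unfoldings have small rank.

**Block expansion:** Let $\ell=\lceil\varepsilon\sqrt{b\log d}\rceil$. Split the word into blocks $w_1,\dots,w_n$ of length $\ell$, the first possibly shorter. Put $\alpha_i=\pi^{\mu,w_i}$. For $i\ge2$, define

$$M_i=\frac{M(w_i)}{\alpha_{i-1}^\top M(w_i)\mathbf 1},\qquad\beta_i=M_i\mathbf 1,\qquad E_i=M_i-\beta_i\alpha_i^\top .$$

These depend only on blocks $i-1$ and $i$, and $\alpha_{i-1}^\top\beta_i=1$. By (10), the entries of $\beta_i$ differ by a factor of at most $K_1=\prod_{j\ge0}(1+K^2\lambda^j)$, so $\|\beta_i\|_\infty\le K_1$. For any function $\phi$,

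$$(E_i\phi)(x)=\beta_i(x)\big(\pi^{\delta_x,w_i}(\phi)-\alpha_i(\phi)\big),$$

where $\delta_x$ is the point mass at $x$. So (3) gives $\|E_i\phi\|_\infty\le2KK_1\lambda^\ell\|\phi\|_\infty$.

For $\phi\in\{\mathbf 1,f\}$, expand

$$\Xi^\phi(\zeta)=\alpha_1^\top\prod_{i=2}^n\big(\beta_i\alpha_i^\top+\zeta E_i\big)\phi=\sum_{I\subset\{2,\dots,n\}}\zeta^{|I|}\,\Xi_I^\phi .$$

Then $\pi_T(f)=\Xi^f(1)/\Xi^{\mathbf 1}(1)$. With the convention $\beta_{n+1}=\phi$, the coefficient $\Xi_I^\phi$ is the product of

$$\alpha_{i-1}^\top E_i\cdots E_j\,\beta_{j+1}\tag{17}$$

over the maximal runs $[i,j]$ of $I$, times $\alpha_n(\phi)$ if $n\notin I$. Hence $\Xi_\emptyset^{\mathbf 1}=1$ and $|\Xi_I^\phi|\le\eta^{|I|}$, where $\eta=2KK_1^2\lambda^\ell$.

**Truncation:** Let $R=1/(3n\eta)$. Since $n=O(b)$, we have $\log R=(1-o(1))\gamma\ell$. For $|\zeta|\le R$,

$$|\Xi^{\mathbf 1}(\zeta)-1|\le e^{1/3}-1,\qquad|\Xi^f(\zeta)|\le e^{1/3}.$$

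So $\Xi^f/\Xi^{\mathbf 1}$ is analytic and bounded by $3$ on this disc. Let $g$ be its Taylor polynomial of degree $a=\lceil(b+4)/\log R\rceil$, evaluated at $\zeta=1$. The error is at most $3R^{-a}\le2^{-b-2}$. Since $\ell=o(b)$, we have $a\ell=(1+o(1))b/\gamma$.

Expanding $1/\Xi^{\mathbf 1}$ as a geometric series writes $g$ as a sum of terms

$$\pm\,\Xi^f_{I_0}\,\Xi^{\mathbf 1}_{I_1}\cdots\Xi^{\mathbf 1}_{I_j},\qquad I_1,\dots,I_j\ne\emptyset,\qquad|I_0|+\dots+|I_j|\le a.$$

Listing the sets with separators shows that there are at most $(n+1)^{2a}$ terms.

**Rank of one term:** Consider an unfolding at a time in block $i_0$. Fixing the tokens of this block splits the matrix into $q^\ell$ submatrices. Within each, a factor (17) whose run avoids $i_0$ depends only on the row or only on the column. The same holds for $\alpha_n(f)$. A factor whose run $[i,j]$ contains $i_0$ is the inner product of two vectors in $\mathbb R^d$, one depending on blocks $i-1,\dots,i_0$ and the other on blocks $i_0,\dots,j+1$.

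The left extents $i_0-i$ and the right extents $j-i_0$ of these crossing runs add up to at most $a$. Suppose the left extents add up to at most $a/2$; the other case is symmetric. Order them as $v_1\ge v_2\ge\cdots$, padded with zeros.

For any $k\ge0$, also fix the $v_{k+1}+1$ blocks to the left of $i_0$. All but $k$ of the crossing factors then depend only on the column. Rank is subadditive, and is submultiplicative under entrywise products. So the term has rank at most $d^kq^{(v_{k+1}+2)\ell}$.

Let $\Lambda'=\min_{k\ge0}(k\log d+v_{k+1}\ell\log q)$. Then

$$\frac a2\,\ell\log q\ \ge\ \sum_{k\ge0}(\Lambda'-k\log d)_+\ \ge\ \frac{\Lambda'^2}{2\log d}.$$

Summing over the terms gives

$$\log N^*\le\sqrt{a\ell\log d\log q}+2\ell\log q+2a\log(n+1),$$

with the right side maximized over $T\le T_0$. The first term is $(1+o(1))\sqrt{b\log d\log q/\gamma}$. The second is $O(\varepsilon\sqrt{b\log d})$. The third is $o(\sqrt{b\log d})$, because $\log b=o(\log d)$. Let $\varepsilon\to0$.

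### E.2 Lower bound

Fix $\lambda_0<\lambda$, put $\gamma_0=\log(1/\lambda_0)$, and choose $\kappa$ to satisfy the last condition of Prop. 2. Let

$$r=\Big\lfloor\frac{(1-\varepsilon)\log d}{\log q}\Big\rfloor,\qquad k=\Big\lfloor\sqrt{\frac{(1-\varepsilon)b}{\gamma_0r}}\Big\rfloor,\qquad\ell=kr,\qquad T=2\ell.$$

Both $r$ and $k$ tend to infinity, and $\ell=O(b)=d^{o(1)}$.

Let $\Omega$ be the set of all $q^{r-2}$ patterns of length $r$. For each $\omega\in\Omega$, take the pattern $(\omega,1,\dots,1,\omega)$ of length $\ell+r$. Give it the coefficient $-\delta$, where $\delta=d^{-1}\lambda_0^{\ell+r}\kappa^{2r}$. For large $d$ we have $4(\ell+r)q^{r-2}\le d$, so Prop. 2 applies up to time $T+1$.

Write $x=z_{1:\ell}$ and $y=z_{\ell+1:2\ell}$, and let $v=xy$ be their coordinatewise product. By (8),

$$L_T=1-H(v),\qquad H(v)=\delta\sum_{i=0}^{\ell-r}\sum_{\omega\in\Omega}\omega(v_{i+1:i+r}).$$

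The coefficients of $H$ sum to at most $1/4$, so $L_T\ge3/4$. In $L_{T+1}$ there is one more offset, $i=\ell-r+1$. Its two copies of $\omega$ end at $z_{\ell+1}=y_1$ and at $z_{T+1}$. Thus (9) gives

$$\pi_T(f)=-\chi(y_1)\,\Phi(xy),\qquad\Phi(v)=\delta\sum_{\omega\in\Omega}\omega_{1:r-1}(v_{\ell-r+2:\ell})\ \sum_{j\ge0}H(v)^j.$$

Every term in this expansion is a character of $\{\pm1\}^{s\ell}$ with a nonnegative coefficient, so no cancellation occurs. In $H^k$, choose the offsets $0,r,\dots,(k-1)r$, with an arbitrary $\omega$ at each. This gives $q^{(r-2)k}$ distinct characters. Multiplying by one fixed term of the first sum shows that $\Phi$ has at least $q^{(r-2)k}$ Fourier coefficients of size at least $\delta^{k+1}$.

With uniform measure on $x$ and $y$, the singular values of the kernel $\Phi(xy)$ are the absolute values of the Fourier coefficients of $\Phi$. The column sign $-\chi(y_1)$ does not change them.

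Now take a linear controller of order $N$, and let $S=S_0-\sum_tU_{t-1}^\top e(z_t)$ for any constant $S_0$. The terms with $t\le\ell$ depend only on $x$. The remaining terms are linear in $\xi_\ell(x)$, with coefficients depending only on $y$. So the unfolding of $S$ at time $\ell$ has rank at most $N+1$. If $N+1<q^{(r-2)k}$, then (2) and the Eckart–Young theorem give

$$\mathsf J_T(U;f)-\mathrm{MMSE}\ \ge\ \tfrac34\min_{S_0}\mathsf E_{\mathsf Q}|\pi_T(f)-S|^2\ \ge\ \tfrac34\,\delta^{2k+2}.$$

For large $d$ this exceeds $4^{-b}$, because

$$(k+1)\log(1/\delta)=(k+1)\big(\gamma_0kr+O(r)\big)\le(1-\varepsilon+o(1))\,b.$$

Therefore

$$\log(N^*+1)\ge(r-2)k\log q=(1-\varepsilon-o(1))\sqrt{b\log d\log q/\gamma_0}.$$

Letting $\varepsilon\to0$ and $\lambda_0\uparrow\lambda$ completes the proof. ∎
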